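\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\xc}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Representation Order Needed to Express\\ Equivariant Polynomials on Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dym and Maron proved that Tensor Field Networks are universal by showing that they express every equivariant polynomial, using representations of $\SO$ whose order grows with the degree $D$. The best known bound on the order is $\lfloor D/2\rfloor$. We show that for scalar outputs on $n>D\geq 11$ points, the least possible order is exactly $\lfloor (D+1)/6\rfloor$. The lower bound holds for all smooth message passing networks, of any depth and width. The upper bound is attained by a Tensor Field Network with pointwise products and seven convolutional layers. We also show that without pointwise nonlinearities, as in the original universality proof, the least order is $D/2-O(1)$.
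\end{abstract}

\section{Introduction}
Many successful models for molecules and shapes pass messages that transform under irreducible representations of the rotation group \citep{thomas,fuchs,segnn,mace}. The largest order $L$ of these representations is a main factor in the cost of a model, so it is natural to ask what each additional order buys.

\citet{dymmaron} showed that a Tensor Field Network (TFN) with $2D$ convolutions and filters of order $D$ expresses every equivariant polynomial of degree $D$. For invariant polynomials, \citet{hordan} lowered the order to $\lfloor D/2\rfloor$ using a variant of MACE. On the other hand, \citet{dym26} showed that order one is enough to \emph{approximate} all continuous invariant functions. One might therefore hope that a sufficiently deep network of bounded order also \emph{expresses} all polynomials.

In this paper we show that it does not, and we find the exact degree at which each order fails. A short form of Theorem~\ref{thm:main} reads as follows.

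\begin{Theorem*}[Short form of Theorem~\ref{thm:main}]
Let $n>D\geq 11$. Smooth message passing networks of order $L$ express all scalar equivariant polynomials of degree at most $D$ on $n$ points if and only if $D\leq 6L+4$.
\end{Theorem*}

Thus vector messages reach degree $10$, order two reaches degree $16$, and order three reaches degree $22$. The obstruction is a triangle. A polynomial can couple three points to each other, while message passing couples them along a tree, so one side of the triangle must be carried inside a message. The harder direction is to show that in three dimensions nothing is worse than a triangle.

Our contributions are: (1) a lower bound on the order that does not depend on depth, width or the choice of smooth nonlinearity; (2) a matching TFN construction with a bounded number of convolutions; (3) a proof that removing the nonlinearities from TFN triples the required order, up to an additive constant.

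\section{Previous work}

\textbf{Expressing polynomials.} Contractions of moment tensors span the invariant polynomials \citep{shapeev}. The constructions of \citet{dymmaron} and \citet{hordan} evaluate such contractions inside a network; the latter needs only one round of messages. \citet{hordan} also show that the degree needed to separate all clouds of $n$ points is $\Theta(n^2)$. The tree structure of message passing is well known, both for graphs \citep{dell} and for point clouds \citep{grace}. Our lower bound measures how much of a cycle a tree of order $L$ messages can carry.

\textbf{Limitations of low order.} Networks of order zero are incomplete \citep{pozd}, while networks of order one can be complete \citep{dym26}. Low order features cannot detect the orientation of certain symmetric inputs \citep{joshi,cen}. \citet{hordan} give a lower bound for local MACE on a product involving order, depth and correlation order, which a deep model can meet at order one. We know of no earlier lower bound for scalar polynomials that grows with the degree and holds at every depth.

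\textbf{Classical invariant theory.} Our construction uses the noncrossing spanning set of \citet{rtw}; see also \citet{hmsv}. The auxiliary Lemma~\ref{lem:local} is a reduction in the style of the classical theory of binary forms \citep{gy}, and we claim no novelty for it.

\section{A framework for measuring order}\label{sec:frame}

\subsection{Mathematical setup}
A point cloud is a matrix $X=(x_1,\ldots,x_n)\in\RR^{3\times n}$, and $\xc_a=x_a-\frac1n\sum_bx_b$. Let $W_\ell$ be the real irreducible representation of $\SO$ of dimension $2\ell+1$, and let $Y_\ell:\RR^3\to W_\ell$ be the solid harmonic, which is homogeneous of degree $\ell$. A representation has \emph{order at most $L$} if it is a direct sum of copies of $W_0,\ldots,W_L$. As in \citet{dymmaron}, a map $p=(p_a)_{a=1}^n:\RR^{3\times n}\to W_\ell^n$ is \emph{equivariant} if it ignores translations and commutes with rotations and permutations. It is \emph{scalar} if $\ell=0$. An invariant function is regarded as a scalar map that does not depend on $a$.

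Our lower bounds concern the following large class.

\begin{Definition}[Message passing network]\label{def:mp}
Starting from $h_a=1$, a message passing network applies finitely many layers
\begin{equation}\label{eq:mp}
\eta_a=\sum_{b=1}^n\phi(h_a,h_b,x_a-x_b),\qquad h_a'=\psi(h_a,\eta_a),
\end{equation}
where $\phi,\psi$ are $\SO$-equivariant maps between finite-dimensional representations. They may depend on the layer and on $n$. The network has \emph{order $L$} if every $\phi$ takes values in a representation of order at most $L$. It is \emph{smooth} if every $\phi$ and $\psi$ is $C^\infty$ near the argument it receives when $X=0$.
\end{Definition}

Only the summed messages are restricted: node states and the computations inside $\phi,\psi$ may use any order. Softmax attention is included, as a ratio of two sums. Our upper bounds use a much smaller class.

\begin{Definition}[TFN]\label{def:tfn}
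A TFN of order $L$ builds features in $W_0^n,\ldots,W_L^n$ from the constant feature $1$, using linear combinations and the operations
\[
\text{convolution: }\ V\mapsto\Big(\sum_bB\big(F(x_a-x_b),V_b\big)\Big)_a,
\qquad
\text{product: }\ (U,V)\mapsto\big(B(U_a,V_a)\big)_a .
\]
Here $B$ is equivariant and bilinear, and $F(x)=\|x\|^{2j}Y_k(x)$ is a \emph{filter of order $k$}. The \emph{depth} is the largest number of convolutions applied in succession.
\end{Definition}

The product is the Clebsch--Gordan nonlinearity of \citet{kondor}. Every TFN of order $L$ is a smooth message passing network of order $L$.

Both directions of the proof use the power sums $P_\alpha=\sum_bx_b^\alpha$, where $\alpha\neq0$ is a multi-index. We give $P_\alpha$ the degree $|\alpha|$, and record two standard facts.

\begin{Lemma}\label{lem:power}
(i) Every permutation equivariant polynomial of degree at most $D$ has the form $p_a=H(x_a,P)$, where $H$ is a polynomial of degree at most $D$ that involves only the $P_\alpha$ with $|\alpha|\leq n-1$.

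(ii) A polynomial $H(x,P)$ of degree less than $n$ is determined by the function $H(x_a,P(X))$ on $\RR^{3\times n}$. For polynomials that do not involve $x$, degree at most $n$ is enough.
\end{Lemma}

\textbf{Proofs.} Each section has a corresponding appendix that contains its proofs.

\subsection{The threshold}
Put $\pi_{abc}=\ip{\xc_a}{\xc_b}\ip{\xc_b}{\xc_c}\ip{\xc_c}{\xc_a}$ and define
\begin{equation}\label{eq:hard}
Q_a=\sum_{b,c}\|\xc_b\|^2\det(\xc_b,\xc_c,\xc_a)\,\pi_{abc}^{L},
\qquad
T=\sum_{a,b,c}\pi_{abc}^{L+1}.
\end{equation}
Their degrees are $6L+5$ and $6L+6$. The top harmonic part of $T$ is a polynomial version of the cubic bond-order parameter of \citet{steinhardt}, at angular momentum $2L+2$.

\begin{Theorem}\label{thm:main}
Let $L\geq1$.
\begin{enumerate}
\item For every $n$, every scalar equivariant polynomial of degree at most $6L+4$ is expressed by a TFN of order $L$ and depth at most $7$. All filters after the first layer have order zero.
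\item For $n\geq6L+6$, no smooth message passing network of order $L$ expresses $Q$ or $T$.
\end{enumerate}
\end{Theorem}

Let $L^*(n,D)$ be the least order at which smooth message passing networks express all scalar equivariant polynomials of degree at most $D$ on $n$ points.

\begin{cor}\label{cor:order}
For $n\geq12$ and $D\geq11$,
\[
\min\Big\{\Big\lfloor\frac{D+1}6\Big\rfloor,\Big\lfloor\frac n6\Big\rfloor\Big\}
\leq L^*(n,D)\leq
\min\Big\{\Big\lfloor\frac{D+1}6\Big\rfloor,\,n-1\Big\}.
\]
In particular $L^*(n,D)=\Theta(\min\{n,D\})$, and $L^*(n,D)=\lfloor(D+1)/6\rfloor$ when $n>D$.
\end{cor}

Polynomials that are also invariant to reflections have only terms of even degree. For them Theorem~\ref{thm:main} gives the exact order $\lfloor D/6\rfloor$ when $n\geq D\geq12$. Outputs in a fixed $W_\ell$ change the answer by at most an additive constant (Appendix~\ref{app:tensor}).

\section{Polynomials beyond the threshold}\label{sec:lower}
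In this section we prove the second part of Theorem~\ref{thm:main}. The idea is to place almost all of the cloud at the origin and to isolate the interaction of three other points.

\textbf{Weighted clouds.} Call a network \emph{polynomial in its features} if all the maps $\phi,\psi$ are polynomials in $h$ and $\eta$. The coefficients of $\phi$ may depend on $x_a-x_b$ in any way. Such a network can be run on a finitely supported signed measure $\mu$ of total mass $n$, and read at any $x\in\RR^3$:
\[
\eta(x)=\int\phi\big(h(x),h(z),x-z\big)\,d\mu(z),\qquad h'(x)=\psi\big(h(x),\eta(x)\big).
\]
For $\mu=\sum_b\delta_{x_b}$ we recover $h_a=h(x_a)$. We use
\begin{equation}\label{eq:mu}
\mu_t=(n-t_1-t_2-t_3)\,\delta_0+t_1\delta_{y_1}+t_2\delta_{y_2}+t_3\delta_{y_3}.
\end{equation}
Every feature is now a polynomial in $t$. For $S\subseteq\{1,2,3\}$, a superscript $S$ denotes the coefficient of $\prod_{i\in S}t_i$. Thus $h^S(x)$ is a rotation equivariant function of $x$ and $(y_i)_{i\in S}$.

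\begin{Definition}[Limited function]
A rotation equivariant function of $x$ and $(y_i)_{i\in S}$ is \emph{limited} if there are $i\in S$ and a \emph{pivot} among $0$, $x$ and $y_j$ ($j\in S\setminus\{i\}$) with the following property. When $y_i$ alone is rotated by an angle $\theta$ about any axis containing the origin and the pivot, the function is a trigonometric polynomial in $\theta$ of degree at most $L$.
\end{Definition}

Nonlinearities usually multiply frequencies. They do not do so here, because each $t_i$ is used only once.

\begin{Lemma}\label{lem:limited}
In a network of order $L$ that is polynomial in its features, $h^S$ is a finite sum of limited functions, for every layer and every $S\neq\emptyset$.
\end{Lemma}

On linearly independent triples, a rotation invariant function $f(y_1,y_2,y_3)$ has a unique form
\[
f=f^+(\gamma)+\det(y_1,y_2,y_3)\,f^-(\gamma),\qquad \gamma_{ij}=\ip{y_i}{y_j}.
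\]
If $f$ is a polynomial, then so are $f^\pm$ \citep{weyl}.

\begin{Lemma}\label{lem:gram}
Let $\{i,j,k\}=\{1,2,3\}$. Suppose that $f$ is a trigonometric polynomial of degree at most $L$ under rotations of $y_i$ about $y_j$. Then, as functions of $\gamma_{ik}$ alone, $f^+$ and $f^-$ are polynomials of degrees at most $L$ and $L-1$, respectively.
\end{Lemma}

The polynomials in \eqref{eq:hard} exceed these bounds on all three sides of the triangle at once. This leads to the following strengthening of the second part of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:jet}
Let $L\geq1$, $n\geq6L+6$ and $p\in\{Q,T\}$. There is a linear functional of the Taylor coefficients of degree $\deg p$ at $X=0$ that is nonzero on $p$ and vanishes on all smooth message passing networks of order $L$.
\end{prop}

Hence these networks cannot approximate $p$ in the $C^{\deg p}$ norm near $X=0$. If a network is real analytic on $\RR^{3\times n}$, it cannot agree with $p$ on any open set.

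\textbf{Filters that are not smooth.} Filters used in practice are often singular at $x_a=x_b$. For them we have a bound on the uniform error. Say that a network that is polynomial in its features has \emph{body order at most $\nu$} if its output $h(x)$ has degree at most $\nu$ in the masses of $\mu$. For example, $\nu$ convolutions with arbitrary filters and no nonlinearities have this property.

\begin{prop}\label{prop:rough}
Let $L\geq1$ and $n\geq18L+28$. There is $c=c(n,L)>0$ such that every network of order $L$ and body order at most $(n-1)/3$ differs from $T$ by at least $c$ on some cloud whose points lie in the unit ball. The width and the filters are arbitrary.
\end{prop}

\section{Polynomials below the threshold}\label{sec:upper}
In this section we prove the first part of Theorem~\ref{thm:main}. We write polynomials as graphs, and then route each graph through a tree of messages.

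\subsection{Contractions and graphs}
Define the \emph{moments} $M_{k,j}=\sum_b\|\xc_b\|^{2j}Y_k(\xc_b)\in W_k$. The entries of the moments with $k+2j=d$ span the centered power sums of degree $d$. By Lemma~\ref{lem:power}(i) and averaging over $\SO$, every scalar equivariant polynomial of degree at most $D$ is a sum of \emph{contractions}
\begin{equation}\label{eq:contraction}
\Lambda\big(\|\xc_a\|^{2j_0}Y_{k_0}(\xc_a),\,M_{k_1,j_1},\ldots,M_{k_s,j_s}\big),
\qquad \sum_v(k_v+2j_v)\leq D,
\end{equation}
where $\Lambda$ is an invariant multilinear form. We call the arguments \emph{vertices}, vertex $0$ the \emph{root}, and $m=\sum_vk_v$ the \emph{spin} of the contraction.

We work over $\CC$, and say that a complex feature is expressed if its real and imaginary parts are. Then $W_k=\Sym^{2k}\CC^2$. A loopless multigraph $\Gamma$ with degrees $d_v=2k_v$ has $m$ edges. It defines, up to sign, an invariant form $\Lambda_\Gamma$, in which each edge contracts two indices with the determinant on $\CC^2$. We use the following theorem \citep{rtw,hmsv}:
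\begin{quote}
\emph{Place the vertices on a circle in any order, and draw edges as chords. The forms $\Lambda_\Gamma$ of the graphs in which no two chords cross span all invariant multilinear forms.}
\end{quote}

\subsection{From graphs to networks}
Computations at a single point never require raising the order.

\begin{Lemma}\label{lem:local}
Every equivariant polynomial map between representations of order at most $L$ is a composition of linear combinations and products with values in $W_0,\ldots,W_L$.
\end{Lemma}

Call a vertex \emph{light} if $k_v\leq L$, and \emph{heavy} otherwise. Light moments can be sent to all points. Heavy moments cannot be stored, so their sums must be carried out by convolutions. Let $w_{uv}$ be the number of edges of $\Gamma$ between $u$ and $v$.

\begin{Definition}[Layout]
A \emph{layout} of $\Gamma$ is a tree on the heavy vertices, together with an assignment of each light vertex to a heavy one. A tree edge $uv$ splits the vertices into two sets, with light vertices following their assignment. Its \emph{load} is the number of edges of $\Gamma$ between these sets, minus $w_{uv}$. The graph is \emph{good} if it has no heavy vertex, or has a layout with all loads at most $2L$.
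\end{Definition}

We subtract $w_{uv}$ because these edges amount to a power of an inner product, which a scalar filter can supply.

\begin{Lemma}\label{lem:realize}
Let $L\geq1$, and let $\Gamma$ be good with at most five heavy vertices. Up to adding contractions of the same degree and smaller spin, the contraction \eqref{eq:contraction} with $\Lambda=\Lambda_\Gamma$ is expressed by a TFN as in the first part of Theorem~\ref{thm:main}.
\end{Lemma}

The main step is to show that a suitable circular order makes almost every noncrossing graph good.

\begin{Lemma}\label{lem:layout}
Let $L\geq1$ and fix the $k_v$, with $m\leq6L+4$. There are at most five heavy vertices. There is a circular order in which every noncrossing graph is good or, apart from isolated vertices, is one of the following:
\begin{itemize}
\item[(E1)] a triangle whose sides all have multiplicity $2L+1$;
\item[(E2)] a graph whose values $k_v$ are $2L+1,\,2L+1,\,2L+1,\,1$;
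\item[(E3)] for $L=1$ only, a graph whose values $k_v$ are $3,2,2,2,1$ or $2,2,2,2,1,1$.
\end{itemize}
\end{Lemma}

Cases (E2) and (E3) are settled by changing the spanning set. In case (E1) the contraction vanishes by antisymmetry, unless an extra factor $\|\xc_b\|^2$ makes two moments different. This factor raises the degree to $6L+5$, and it is the factor that appears in $Q$.

\section{Networks without nonlinearities}\label{sec:linear}
The universal architecture of \citet{dymmaron} has no pointwise nonlinearities, and a footnote there points out that universality does not require them. They do affect the order.

\begin{Theorem}\label{thm:linear}
Let $n>D\geq4$. The least order at which TFNs without products express all scalar equivariant polynomials of degree at most $D$, with no limit on depth or width, lies between $\lfloor D/2\rfloor-3$ and $\lfloor D/2\rfloor$.
\end{Theorem}

Pointwise products therefore save a factor of three. By Theorem~\ref{thm:main}, attention and smooth nonlinear messages save nothing further.

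\section{Conclusion}
We have shown that message passing of order $L\geq1$ expresses all scalar equivariant polynomials up to degree $6L+4$ and, on clouds of at least $6L+6$ points, not all those of degree $6L+5$. This is compatible with universality at order one: Proposition~\ref{prop:jet} concerns derivatives, and Proposition~\ref{prop:rough} restricts the body order.

We have not bounded the width or the number of product layers in our construction. When $D$ is much larger than $n$, we determine the order only up to a constant factor, between $\lfloor n/6\rfloor$ and $n-1$.

\appendix

\section{Proofs for Section~\ref{sec:frame}}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
The polynomial $p_1$ determines $p$ and is symmetric in $x_2,\ldots,x_n$. Symmetric polynomials in $k$ vectors are generated by the power sums of degree at most $k$ \citep{weyl}. Hence $p_1$ is a polynomial in $x_1$ and in $P'_\alpha=P_\alpha-x_1^\alpha$, $|\alpha|\leq n-1$. The substitution $(x,P)\mapsto(x,P')$ is invertible and preserves degrees. This gives (i).

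For (ii), it suffices to show that distinct products of at most $k$ power sums of $k$ vectors are linearly independent; we then take $k=n-1$ or $k=n$. In a nontrivial combination, choose a product $P_{\alpha_1}\cdots P_{\alpha_s}$ with the most factors. It contains the monomial $x_1^{\alpha_1}\cdots x_s^{\alpha_s}$, and no other product of at most $s$ power sums does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $L$ be one less than the stated lower bound. Then $L\geq1$, $6L+5\leq D$ and $6L+6\leq n$, so order $L$ fails on $Q$. Order $L=\lfloor(D+1)/6\rfloor$ suffices because $D\leq6L+4$. Finally, by Lemma~\ref{lem:power}(i) and averaging, $p_a$ is an invariant polynomial in $\xc_a$ and in moments of order at most $n-1$. One convolution computes $\xc_a$. Lemma~\ref{lem:local} and a constant filter compute these moments at order $n-1$, and Lemma~\ref{lem:local} then computes $p_a$.
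\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:limited}]
We use induction on the layers. Initially $h^S=0$. We need the following observation.

$(*)$ Let $S\neq\emptyset$, let $\Psi$ be a polynomial map, and let $f$ be a tuple of features. By the chain rule,
\[
\Psi(f)^S=\sum_{\{S_1,\ldots,S_k\}}d^k\Psi(f^\emptyset)\,[f^{S_1},\ldots,f^{S_k}],
\]
where the sum runs over the partitions of $S$. Suppose that for $i\in S$, the vector $y_i$ does not enter $\Psi$, and enters $f^{S'}$ only when $i\in S'$. Then each term is linear in $f^{S_1}$, and nothing else in it depends on $y_i$ for $i\in S_1$. So if $\Psi$ is equivariant (jointly with its parameters) and each $f^{S_1}$ is a sum of functions limited in variables $y_i$ with $i\in S_1$, then $\Psi(f)^S$ is a sum of limited functions.

Put $\Phi(x,z)=\phi(h(x),h(z),x-z)$. From \eqref{eq:mu},
\[
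\eta^S(x)=n\,\Phi^S(x,0)-\sum_{i\in S}\Phi^{S\setminus\{i\}}(x,0)+\sum_{i\in S}\Phi^{S\setminus\{i\}}(x,y_i).
\]
The first term is covered by $(*)$; in the coefficients of $h(0)$, a pivot $x$ becomes the pivot $0$. The term $\Phi^{S\setminus\{i\}}(x,0)$ does not depend on $y_i$, so it is limited. If $S\neq\{i\}$, the term $\Phi^{S\setminus\{i\}}(x,y_i)$ is covered by $(*)$ applied to $S\setminus\{i\}$. Here, in the coefficients of $h(y_i)$, a pivot $x$ becomes the pivot $y_i$, which is allowed because the rotated vector has its index in $S\setminus\{i\}$.

The only remaining term is $\Phi^\emptyset(x,y_i)$, for $S=\{i\}$. It is an equivariant function of $x$ and $y_i$, with values in a representation $\rho$ of order at most $L$. If the rotations $R_\theta$ fix $x$, then
\[
\Phi^\emptyset(x,R_\theta y_i)=\rho(R_\theta)\,\Phi^\emptyset(x,y_i),
\]
which has degree at most $L$ in $\theta$. Thus $\eta^S$ is a sum of limited functions. Applying $(*)$ to $\psi$ completes the induction.
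\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The rotation changes no Gram entry except $\gamma_{ik}$. If $\theta$ is measured from a coplanar position, then $\gamma_{ik}=c_0+c_1\cos\theta$ and $\det(y_1,y_2,y_3)=c_2\sin\theta$, with $c_1,c_2\neq0$. Hence $f^+$ and $c_2\sin\theta\,f^-$ are the even and odd parts of $f$ in $\theta$. For $s\leq L$, the functions $\cos s\theta$ and $\sin s\theta/\sin\theta$ are polynomials in $\cos\theta$ of degrees at most $L$ and $L-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jet} and of Theorem~\ref{thm:main}, part 2]
Write $D=\deg p$ and $\omega=\gamma_{12}\gamma_{13}\gamma_{23}$.

\emph{The functionals.} Take the degree $D$ Taylor term of a scalar equivariant map.

For $p=Q$, write it as $H(x_a,P)$. Since $D<n$, the polynomial $H$ of degree $D$ is unique by Lemma~\ref{lem:power}, and hence rotation invariant. Substitute $P_\alpha=\int z^\alpha d\mu_t$ and $x=y_3$, and let $f$ be the coefficient of $t_1t_2$. The functional is the coefficient of $\gamma_{11}\omega^L$ in $f^-$.

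For $p=T$, first average over $a$. The result is $H(P)$ for a unique $H$ of degree $D$, since $D\leq n$. Substitute $P_\alpha=\int z^\alpha d\mu_t$, and let $f$ be the coefficient of $t_1t_2t_3$. The functional is the coefficient of $\omega^{L+1}$ in $f^+$.

\emph{Their values on $Q$ and $T$.} The centroid of $\mu_t$ is $\bar z=\frac1n\sum_it_iy_i$, so for $k\geq2$,
\[
\int(z-\bar z)^{\otimes k}\,d\mu_t(z)=\sum_it_i\,y_i^{\otimes k}+O(\|t\|^2).
\]
Every summed point in \eqref{eq:hard} occurs with degree at least $2L+1\geq2$. Therefore
\begin{equation}\label{eq:values}
f=\det(y_1,y_2,y_3)\,(\gamma_{11}-\gamma_{22})\,\omega^L\ \text{ for }Q,
\qquad
f=6\,\omega^{L+1}\ \text{ for }T,
\end{equation}
and the functionals take the values $1$ and $6$.

\emph{Their values on networks.} For $p=T$, append a layer that averages the output; its message is a scalar. At $X=0$, all points have the same features, and these are fixed by $\SO$. Replace each $\phi$ and $\psi$ by its Taylor polynomial of degree $D$ at the argument it receives there. This preserves equivariance, the order, and the Taylor expansion of the output up to degree $D$.

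Now all maps are polynomials. By induction on the layers, the output on measures of total mass $n$ is a polynomial in $x$ and the power sums. Its degree $D$ part is $H$, by uniqueness. So $f$ is the degree $D$ part of $h^{\{1,2\}}(y_3)$ or of $h^{\{1,2,3\}}(0)$, respectively. By Lemma~\ref{lem:limited} these are sums of limited functions, and its proof shows that the summands are polynomials. Lemma~\ref{lem:gram} applies to each summand; if the pivot is $0$, either choice of $j$ will do. Hence no monomial of $f^+$ is divisible by $\omega^{L+1}$, and no monomial of $f^-$ is divisible by $\omega^L$. Both functionals vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $\nu=\lfloor(n-1)/3\rfloor\geq6L+9$. A centered moment of degree $2L+2$ of $\mu_t$ has degree at most $2L+3$ in $t$. So both $T(\mu_t)$ and the output $h(0)$ have degree at most $\nu$ in $t$. For $t\in\{0,\ldots,\nu\}^3$, the measure $\mu_t$ is a cloud of $n$ points, at least one of which is the origin. By interpolation, the coefficient $f$ of $t_1t_2t_3$ is a fixed linear combination of the values on these clouds.

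We have $f^+(\gamma)=(f(y)+f(-y))/2$. Starting at $\gamma=I$, take finite differences of $f^+$ of order $L+1$ in each of $\gamma_{12},\gamma_{13},\gamma_{23}$. Use a step small enough to keep $\gamma$ positive definite, and fix a triple of unit vectors for each Gram matrix used. The result is a finite linear combination of values on clouds in the unit ball, and this combination depends only on $n$ and $L$. It vanishes on the network by Lemmas~\ref{lem:limited} and~\ref{lem:gram}, and it is nonzero on $T$ by \eqref{eq:values}. Take $c$ to be its absolute value on $T$ divided by the sum of the absolute values of its coefficients.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By polarization it suffices to treat multilinear maps with $s$ irreducible inputs and one irreducible output. For $s\leq2$ these are constants, multiples of the identity, or products. For $s\geq3$, regard the map as an invariant form on $s+1$ vertices. We may assume that it is $\Lambda_\Gamma$ with $\Gamma$ noncrossing.

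Extend $\Gamma$ to a triangulated polygon. The triangulation has an ear, so there is a vertex $u$ whose edges in $\Gamma$ all go to its two neighbors $v,v'$ on the circle. Say $w_{uv}\geq w_{uv'}$. The number of edges leaving $\{u,v\}$ is even and equals
\[
d_v-w_{uv}+w_{uv'}\leq2L.
\]
Since $(\CC^2)^{\otimes2\ell}$ has order at most $\ell$, the form is a sum of terms $\ip{B}{B'}$. Here $B$ is bilinear in the arguments at $u,v$, the map $B'$ is multilinear in the other $s-1$ arguments, and both are equivariant with values in some $W_\ell$, $\ell\leq L$. If the output vertex is $u$ or $v$, compute $B'$ by induction and finish with one product. Otherwise compute the product $B$ first and finish by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
The first convolution computes $\xc_a=\frac1n\sum_b(x_a-x_b)$. By Lemma~\ref{lem:local}, a second one with a constant filter computes all light moments. If there is no heavy vertex, Lemma~\ref{lem:local} finishes the proof.

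In general we also use the operation
\begin{equation}\label{eq:kernel}
U\mapsto\Big(\sum_c\ip{\xc_b}{\xc_c}^{\,i}\,U_c\Big)_b.
\end{equation}
Since $2\ip{\xc_b}{\xc_c}=\|\xc_b\|^2+\|\xc_c\|^2-\|x_b-x_c\|^2$, it needs only products with scalars and one layer of filters of order zero.

\emph{Replacing harmonics by tensor powers.} At each heavy vertex, replace $Y_k(\xc)$ by
\[
\xc^{\otimes k}\in(\Sym^2\CC^2)^{\otimes k}\subseteq(\CC^2)^{\otimes2k}.
\]
This requires grouping the $2k$ edges at the vertex into pairs. For any grouping, the harmonic decomposition gives
\[
x^{\otimes k}=c_kY_k(x)+\sum_{i\geq1}\|x\|^{2i}A_iY_{k-2i}(x),
\]
with $c_k\neq0$ and equivariant linear maps $A_i$. So the new expression is a nonzero multiple of the old one, plus contractions of the same degree and smaller spin. It suffices to express the new one.

For each tree edge $uv$, group $2\lfloor w_{uv}/2\rfloor$ of the edges between $u$ and $v$ into pairs, in the same way at both ends. Group the remaining edges at each vertex arbitrarily. Each common pair contributes a constant times the inner product of the points at $u$ and $v$. Set these pairs aside. The number of edges that still cross the cut of $uv$ is at most its load plus one. It is even, because all degrees are even. Hence it is at most $2L$.

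\emph{Passing messages.} Hang the tree from the root if the root is heavy, and otherwise from the heavy vertex to which the root is assigned. Let $v$ be any other heavy vertex. Define $U^v_b$ by contracting everything in the subtree of $v$, including the light vertices assigned to it. In this contraction the summation index of $v$ is fixed to $b$, the other indices are summed, and the at most $2L$ remaining edges out of the subtree are left open. Then $U^v_b$ has order at most $L$.

Moreover, $U^v_b$ is an equivariant polynomial in $\xc_b$, in light moments, and in the results of applying \eqref{eq:kernel} to $U^{v'}$ with $i=\lfloor w_{vv'}/2\rfloor$, for the children $v'$ of $v$. So Lemma~\ref{lem:local} computes the features $U^v$ from the leaves upward.

If the root is heavy, the same step at the top vertex gives the output. If the root is light, leave its $2k_0\leq2L$ edges open at the top vertex, sum with a constant filter, and contract pointwise with $\|\xc_a\|^{2j_0}Y_{k_0}(\xc_a)$. The tree has at most four edges, so the depth is at most $2+4+1=7$.
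\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
Put $N=2L$. Light vertices have degree at most $N$, heavy vertices have degree at least $N+2$, and the degrees sum to $2m\leq6N+8$. So the number $r$ of heavy vertices is at most five. If $r\leq1$, every graph is good. Otherwise place the heavy vertices consecutively as $1,\ldots,r$, followed by the light ones, in such a way that
\[
d_2\geq d_1,d_3\quad\text{if }r=3,\qquad\qquad d_2\geq d_3\geq d_1\geq d_4\quad\text{if }r=4.
\]
Let $\Gamma$ be noncrossing, and let $e_i$ be the number of edges from $i$ to light vertices. We use the following count twice.

$(**)$ If two heavy vertices are not adjacent, then at most $m-2(N+2)\leq N$ edges avoid both.

\medskip\noindent\textbf{Case 1: $r=2$ or $w_{1r}=0$.}
Use the path $1,2,\ldots,r$. Let $\delta(A)$ be the number of edges leaving a vertex set $A$. For $1\leq g<r$, let $A_g$ minimize $\delta$ among the sets whose heavy vertices are exactly $1,\ldots,g$. Since
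\[
\delta(A_g\cap A_{g+1})+\delta(A_g\cup A_{g+1})\leq\delta(A_g)+\delta(A_{g+1}),
\]
the set $A_g\cup A_{g+1}$ is also a minimizer for $g+1$. So we can take the $A_g$ nested. They then define a layout with loads $\delta(A_g)-w_{g,g+1}$. It remains to exhibit, for each $g$, one candidate set with load at most $N$. Call an edge $ij$ between heavy vertices \emph{long} if $i\leq g<j$ and $j-i\geq2$.

Suppose that there is no long edge. Delete the edges between $g$ and $g+1$, and list the vertices in the order
\[
g+1,\ldots,r,\quad\text{the light vertices},\quad1,\ldots,g.
\]
No edge joins the first group to the last. If there are no light vertices, the load is zero. Otherwise there is a light vertex $\tau$ that no edge passes over. Indeed, if some edge passes over the first light vertex, take a longest such edge. It ends at a light vertex $\tau$, and an edge passing over $\tau$ would either cross it or properly contain it. Take as candidate the set of vertices after $\tau$. Every remaining edge leaving this set ends at $\tau$, so the load is at most $d_\tau\leq N$.

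Suppose now that there are long edges. They are nested; let $ij$ be the longest. As $(i,j)\neq(1,r)$, we may assume $j<r$, the case $i>1$ being its mirror image. Take a shortest edge of length at least two within $i,\ldots,j$, and a vertex $u$ strictly between its ends. Then $u$ is adjacent only to $u\pm1$, and in particular not to $r$. For the candidate $\{1,\ldots,g\}$, the load counts the long edges and the edges from $1,\ldots,g$ to light vertices. All of these avoid $u$ and $r$, so the load is at most $N$ by $(**)$.

\medskip
In the remaining cases $r\geq3$ and $w_{1r}>0$. Since $\Gamma$ is noncrossing, $e_i=0$ for $1<i<r$.

\medskip\noindent\textbf{Case 2: $r=5$.}
The edges between heavy vertices lie in a triangulation of the pentagon. It has two nonadjacent ears $u,v$, and the four sides at $u$ and $v$ form a spanning path. Use this path. One of the vertices $1,5$ is not an ear; assign all light vertices to the other one. Every edge counted in a load then avoids $u$ and $v$, so $\Gamma$ is good by $(**)$.

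\medskip\noindent\textbf{Case 3: $r=3$.}
The path $1,2,3$ has loads $w_{13}+e_1$ if all light vertices are assigned to $3$, and loads $w_{13}+e_3$ if they are all assigned to $1$. Suppose that $\Gamma$ is not good. Using $d_2\geq d_1,d_3$, we get
\[
w_{23}\geq w_{13}+e_1\geq N+1,\qquad w_{12}\geq w_{13}+e_3\geq N+1.
\]
Let $e$ be the number of edges between light vertices. Then
\[
3N+4\geq m=w_{12}+w_{23}+w_{13}+e_1+e_3+e\geq3N+3+\max\{e_1,e_3\}+e.
\]
As light degrees are even, $e=0$ and $e_1=e_3\in\{0,1\}$. If $e_1=e_3=0$, the three multiplicities have equal parity, so they all equal $N+1$. This is (E1). If $e_1=e_3=1$, equality holds throughout. Then $w_{12}=w_{23}=N+1$ and $w_{13}=N$, and the only light vertex that is not isolated has degree two. This is (E2).

\medskip\noindent\textbf{Case 4: $r=4$.}
One diagonal is absent. After reversing the labels if necessary, $w_{24}=0$ and
\begin{equation}\label{eq:orders}
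d_2\geq d_3\geq d_1\geq d_4\qquad\text{or}\qquad d_3\geq d_2\geq d_4\geq d_1.
\end{equation}
Assign all light vertices to $4$. On the paths $1,2,3,4$ and $1,4,3,2$, every edge counted in a load is incident to $1$. Their loads are at most $d_1-w_{12}$ and $d_1-w_{14}$, respectively. Suppose that $\Gamma$ is not good, so that both numbers are at least $N+1$. Then also $w_{23}=d_2-w_{12}\geq d_1-w_{12}\geq N+1$. Counting three disjoint sets of edges gives
\[
m\geq w_{23}+d_4+(d_1-w_{14})\geq(N+1)+(N+2)+(N+1).
\]
Hence equality holds throughout. There are no edges between light vertices, and
\[
d_1=d_2,\qquad d_4=N+2,\qquad w_{23}=N+1,\qquad w_{12}=w_{14}=s,
\]
where $s=d_1-N-1$ is odd.

Suppose that $s\geq3$. Then $d_1>d_4$, so the first alternative in \eqref{eq:orders} holds and $d_3=d_2$. This gives $w_{13}+w_{34}=s$. We have $s\leq d_4=N+2$. If $s=N+1$, then $w_{13}\leq d_1-2s=0$, and so $d_4\geq w_{14}+w_{34}=2N+2$, which is false. Since $s$ is odd, $s<N$. With all light vertices assigned to $1$, the path $3,2,1,4$ has loads $s$, $s$ and $N+2-s$. So $\Gamma$ is good, a contradiction.

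Thus $s=1$ and $d_1=d_2=d_4=N+2$. Light vertices are adjacent only to $1$ and $4$, and at most one is adjacent to both, because $\Gamma$ is noncrossing. Assign each light vertex to whichever of $1,4$ receives more of its edges. Let $q$ be the number of edges that join a light vertex to the other one of $1,4$, so that $q\leq L$. The star centered at $3$ has loads $1$, $1+q$ and $2+q$. Since $\Gamma$ is not good, $2+q>2L$, which forces $L=q=1$. Now $m=10$, three heavy vertices have $k_v=2$, and some light vertex has $k_v=1$. This is (E3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We show by induction on the spin that every contraction of degree at most $6L+4$ is expressed. Linear combinations do not increase the order or the depth. By Lemmas~\ref{lem:realize} and~\ref{lem:layout}, only the exceptional cases remain.

In case (E1), $m=6L+3$. The degree is $m+2\sum_vj_v\leq6L+4$, so all $j_v$ vanish. At least two vertices of the triangle are not the root, and both carry $M_{2L+1,0}$. Exchanging them multiplies $\Lambda_\Gamma$ by $(-1)^{3(2L+1)}=-1$. The contraction is therefore zero.

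In cases (E2) and (E3), $m$ is even. View $W_k$ as the traceless symmetric tensors in $(\CC^3)^{\otimes k}$. An $\SO$-invariant form is then $\mathrm{O}(3)$-invariant, so it is a combination of complete contractions by the inner product \citep{weyl}. These correspond to loopless multigraphs $\Gamma'$ with degrees $k_v$. The contraction along $\Gamma'$ is a multiple of $\Lambda_\Gamma$, where $\Gamma$ is obtained by doubling every edge of $\Gamma'$. Lemma~\ref{lem:realize} allows crossings, so it suffices to check that these doubled graphs are good. Every light vertex that is not isolated is a leaf of $\Gamma'$. Assign it to its neighbor, or assign both to one heavy vertex if the neighbor is also light.

In case (E2), the heavy vertices span a triangle of $\Gamma'$ with multiplicities $L,L,L+1$. The tree that omits a side of multiplicity $L$ has loads $2L$ in $\Gamma$.

In case (E3), all degrees in $\Gamma'$ are at most two, with at most one exception of degree three. So each component has at most as many edges as vertices, and a spanning tree of its heavy vertices omits at most one edge between them. Join these trees into a single tree. Each cut splits at most one component, so the loads in $\Gamma$ are at most $2=2L$.
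\end{proof}

\section{Proofs for Section~\ref{sec:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The output of a TFN without products is a linear combination of chains of convolutions. Each chain is homogeneous, and its degree is the sum of the degrees of its filters.

\emph{Upper bound.} Theorem~2 of \citet{dymmaron} states that every equivariant polynomial is expressed by convolutions and linear layers, and its proof uses only the filters of Definition~\ref{def:tfn}. For a polynomial of degree at most $D$, the chains of degree greater than $D$ cancel and can be discarded. A filter of degree $s$ has order at most $s$, so it changes the order of a feature by at most $s$. A chain of degree at most $D$ that starts and ends in $W_0$ therefore never exceeds order $\lfloor D/2\rfloor$.

\emph{Lower bound.} Let $k=\lfloor D/4\rfloor$, and suppose that order $L$ expresses
\[
p_a=\Big(\sum_b\ip{\xc_a}{\xc_b}^2\Big)^k.
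\]
Keep only the chains of degree $4k$. Each ends in a convolution $\sum_b\ip{F(x_a-x_b)}{V_b}$, where $F$ has the same order as $V$, which is at most $L$. Since $4k<n$, Lemma~\ref{lem:power}(ii) shows that the sum of the chains equals $p_a$ as a formal polynomial in $x=x_a$ and the $P_\alpha$.

Write $x=(\xi_1,\xi_2,\xi_3)$. Substitute $P_{(2,0,0)}=1$, and $P_\alpha=0$ for all other $\alpha\neq0$. Then $p_a$ becomes $\xi_1^{2k}$, and a sum $\sum_bf(x_b)$ becomes $nf(0)+\frac12\partial_1^2f(0)$. So each chain becomes a linear combination of the entries of $F(x)$, $\partial_1F(x)$ and $\partial_1^2F(x)$. On the unit sphere these contain only spherical harmonics of degree at most $L+2$, whereas $\xi_1^{2k}$ has a nonzero component of degree $2k$. Thus $L\geq2k-2\geq\lfloor D/2\rfloor-3$.
\end{proof}

\section{Tensor-valued outputs}\label{app:tensor}

\begin{prop}
Let $1\leq\ell\leq L$. TFNs of order $L+\ell$ express all equivariant polynomials into $W_\ell^n$ of degree at most $6L+2-\ell$. For $n\geq6L+6$, some such polynomial of degree $6L+6-\ell$ is not expressed by any smooth message passing network of order $L$.
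\end{prop}

\begin{proof}
Add to \eqref{eq:contraction} an open vertex with $k_v=\ell$, which stands for the output. It is light, and $m\leq6L+2$. The exceptions in Lemma~\ref{lem:layout} have $m\geq6L+3$, so all noncrossing graphs are good. If there is no heavy vertex, Lemma~\ref{lem:local} applies as before. Otherwise reassign the output vertex to the top vertex of the tree, which raises each load by at most $2\ell$. The proof of Lemma~\ref{lem:realize}, with the edges of the output vertex left open, now works at order $L+\ell$. Induction on the spin gives the first claim.

For the second claim, take
\[
p_a=\sum_{b,c}Y_\ell(\xc_b)\,\ip{\xc_a}{\xc_b}^{L+1-\ell}\ip{\xc_b}{\xc_c}^{L+1}\ip{\xc_c}{\xc_a}^{L+1}.
\]
A smooth network of order $L$ for $p$ would give one for $\sum_a\ip{p_a}{Y_\ell(\xc_a)}$. Now $\ip{Y_\ell(x)}{Y_\ell(y)}$ is a nonzero multiple of $\ip{x}{y}^\ell$ plus a polynomial multiple of $\|x\|^2\|y\|^2$. So the functional constructed for $T$ in the proof of Proposition~\ref{prop:jet} is nonzero on this invariant, a contradiction.
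\end{proof}

\end{document}
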